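\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{stmaryrd}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue}

\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\sq}[2]{#1 \succ #2}
\newcommand{\dn}[1]{\llbracket #1 \rrbracket}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\setset}{\textsc{Set-Set}}
\newcommand{\setfmla}{\textsc{Set-Fmla}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}

\title{Probabilistic consequence relations:\\
classification and limits on axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
\noindent This paper studies consequence relations defined by probability thresholds, between finite sets of sentences of a classical propositional language. \'Egr\'e and Ripley showed that threshold preservation gives continuum many pairwise incomparable relations, and conjectured a description of their valid arguments. We show that the conjecture fails at every threshold strictly between $0$ and $1$, even for single conclusions, and we replace it with an exact counting criterion for all real thresholds, open or closed. We then strengthen the incomparability theorem to a classification of the sets of thresholds at which an argument can be valid, and determine all containments between relations with separate premise and conclusion thresholds. Finally, we prove two results on axiomatization. Preservation consequence is generated, under weakening and cut, by its arguments with at most one premise or at most one conclusion exactly when the threshold is $0$, $\frac12$ or $1$. And preservation and symmetric consequence each have a sequent calculus, with ordinary context variables and boundedly many sentences displayed per rule, exactly when the threshold is $0$ or $1$.
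\end{abstract}

\section{Introduction}
\label{sec:intro}

Someone who accepts just those sentences whose probability reaches a fixed standard is not bound by classical logic. In a large lottery, she may accept of each ticket that it will lose while refusing the conjunction of these claims. But she is bound by something: accepting certain sentences commits her to accepting at least one of certain others. These commitments form a consequence relation with multiple premises and multiple conclusions (a \setset\ relation), and the relation depends on the standard.

The single-conclusion (\setfmla) case has been studied at length, by \citet{adams}, \citet{knight} and \citet{paris} among others. The \setset\ case was taken up by \citet{er}, henceforth ER.\footnote{Numbered references to ER are to the arXiv version.} They represent a standard by an interval $[x,1]$ or $(x,1]$, called an upset. \emph{Preservation} consequence forbids all the premises to have probabilities in the upset while no conclusion does. \emph{Symmetric} consequence forbids all the premises and all the negated conclusions to have probabilities in it. ER's main theorems (31 and 32) say that two different upsets give the same preservation relation when they share an irrational threshold, and incomparable relations otherwise. As to which arguments are valid, their Conjecture 24 proposes that for $0<x<1$ there are only three sources of preservation validity: the premises cannot all be accepted, or some conclusion must be accepted anyway, or a single premise classically entails a single conclusion.

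We take this work further in three directions. The first concerns the conjecture, which is false for every upset to which it applies. So is its single-conclusion case, which ER state as Fact 21 and on which their proof of Theorem 31 depends. In its place we give a necessary and sufficient condition, in terms of the numbers of premises and conclusions that a valuation can make true (Theorem~\ref{thm:count}). Premises and conclusions may be held to different standards here, so preservation and symmetric consequence are treated together.

The second direction concerns comparisons between standards. ER compare upsets two at a time. We compare all of them at once, by determining exactly which sets of upsets occur as the set at which an argument is preservation valid (Theorem~\ref{thm:pattern}). Their two main theorems follow as special cases. We also determine every containment between relations with two standards (Theorem~\ref{thm:contain}).

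The third direction asks whether some other simple description could do the work of the conjecture. One might hope to obtain all preservation-valid arguments by chaining together arguments that have few premises or few conclusions. This is possible exactly at the thresholds $0$, $\frac12$ and $1$ (Theorem~\ref{thm:three}). One might instead hope for finitely many sequent rules, of the kind Gentzen gave for classical logic. This is impossible whenever both thresholds lie strictly between $0$ and $1$, even if the rules are required only to be admissible (Theorem~\ref{thm:nocalculus}).

Several of our methods have a history. Deriving counting conditions from linear inequalities goes back to \citet{kps} and \citet{scott}. \citet{paris} axiomatizes \setfmla\ preservation for closed rational thresholds. \citet{ppr} allow two closed thresholds, still with a single conclusion; they give a propositional characterization of validity and describe the piecewise linear functions relating the two thresholds. Section~\ref{sec:profiles} is a \setset\ extension of that work. For related uses of linear duality in the theory of threshold belief, see \citet{ver} and \citet{rothschild}. The closest precedent for our negative results is the theorem that trades of bounded length do not characterize weighted voting games (\citealt{tz95}; see also \citealt{gs}). From its proof we borrow the idea of breaking ties at a threshold in a way that is consistent locally but not globally. In that theorem the quota may be chosen freely. Here the thresholds are prescribed real numbers, and we must also deal with rules that preserve validity without holding model by model.

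The scope of the paper is limited in two ways. The language and the probabilities are classical, and arguments are finite. And our results on calculi concern ordinary sequent rules, as specified in Section~\ref{sec:rules}; they do not cover hypersequents, or rules that place conditions on their contexts.

Section~\ref{sec:models} fixes the setting. Section~\ref{sec:counting} refutes the conjecture and characterizes validity, and Section~\ref{sec:compare} compares the consequence relations. Section~\ref{sec:panels} develops a method for proving underivability, which Section~\ref{sec:limits} applies. Section~\ref{sec:conclusion} takes stock.

\section{Models and thresholds}
\label{sec:models}

\subsection{Language and distributions}

Sentences are built from countably many atoms by the classical connectives. An \emph{argument} $\sq{\G}{\D}$ consists of two finite sets of sentences. We regard a classical valuation $v$ as a function from sentences to $\{0,1\}$. A \emph{distribution} is a function $P$ from sentences to $[0,1]$ that gives tautologies the value $1$ and is additive over disjunctions of incompatible sentences. Every convex combination of valuations is a distribution, and on any finite set of sentences every distribution agrees with such a combination (ER, Fact 4).

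We will often describe sentences by subsets of a finite nonempty set $W$. Choose consistent sentences $\chi_w$, for $w\in W$, such that each valuation makes exactly one of them true. This can be done by grouping state descriptions, and while avoiding any given finite set of atoms. Choose also a valuation $v_w$ that makes $\chi_w$ true. For $S\subseteq W$, a sentence $\phi$, and a probability measure $\mu$ on $W$, put
\[
\widehat S=\bigvee_{w\in S}\chi_w,\qquad
\dn{\phi}=\{w\mid v_w(\phi)=1\},\qquad
\widehat\mu(\phi)=\mu(\dn{\phi}).
\]
Then $\widehat\mu$ is a distribution and $\dn{\widehat S}=S$. Conversely, for every distribution $P$, the function $S\mapsto P(\widehat S)$ is a probability measure on $W$.

We also need the following standard fact, whose proof is the systematic sampling of \citet{madow}.

\begin{fact}\label{fact:round}
A vector $z\in[0,1]^M$ whose coordinates sum to $c$ is a convex combination of vectors in $\{0,1\}^M$, each having $\lfloor c\rfloor$ or $\lceil c\rceil$ ones.
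\end{fact}

\begin{proof}
Divide $[0,c)$ into consecutive half-open intervals of lengths $z_1,\ldots,z_M$. Choose $\xi$ uniformly in $[0,1)$, and put a $1$ in place $i$ iff the $i$th interval meets $\xi+\mathbb Z$. The resulting random vector has mean $z$. Each interval contains at most one point of $\xi+\mathbb Z$, and $[0,c)$ contains $\lfloor c\rfloor$ or $\lceil c\rceil$ of them.
\end{proof}

\subsection{Upsets and consequence}

An \emph{upset} is either a \emph{closed} interval $[x,1]$ with $0<x\le1$ or an \emph{open} interval $(x,1]$ with $0\le x<1$. Its \emph{threshold} is $x$, and we call it \emph{rational} when $x$ is. The upsets $(0,1]$ and $\{1\}$ are \emph{extreme}; all others are \emph{intermediate}. Throughout, $x$ and $y$ are the thresholds of upsets $\alpha$ and $\beta$.

\begin{defn}
A distribution $P$ is an \emph{$(\alpha,\beta)$-counterexample} to $\sq{\G}{\D}$ iff $P[\G]\subseteq\alpha$ and $P[\D]\cap\beta=\emptyset$. An argument without such a counterexample is \emph{$(\alpha,\beta)$-valid}. We write $\models_{\alpha,\beta}$ for the set of these arguments.
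\end{defn}

ER's $\alpha$-preservation consequence is $\models_{\alpha,\alpha}$. Their $\alpha$-symmetric consequence is $\models_{\alpha,\alpha^\star}$, where $\alpha^\star=\{t\in[0,1]\mid 1-t\notin\alpha\}$ is the \emph{dual} upset. Following them, we call $\G$ \emph{$\alpha$-satisfiable} iff $P[\G]\subseteq\alpha$ for some $P$, and $\D$ \emph{$\alpha$-tautologous} iff $P[\D]$ meets $\alpha$ for every $P$. Directly from the definitions, $\sq{\G}{\D}$ is $\alpha$-preservation valid iff $\sq{\neg\D}{\neg\G}$ is $\alpha^\star$-preservation valid. We refer to this as \emph{duality}.

\section{Validity by counting}
\label{sec:counting}

\subsection{Two counterexamples}
\label{sec:examples}

ER's Conjecture 24 says that, for intermediate $\alpha$, an argument $\sq{\G}{\D}$ is $\alpha$-preservation invalid whenever $\G$ is $\alpha$-satisfiable, $\D$ is not $\alpha$-tautologous, and no member of $\G$ classically entails a member of $\D$.

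\begin{fact}\label{fact:swap}
The argument
\[
\sq{p,\ q}{(p\land r)\lor(q\land\neg r),\ \ (q\land r)\lor(p\land\neg r)}
\]
meets these three conditions for every upset $\alpha$, and is $\alpha$-preservation valid for every upset $\alpha$.
\end{fact}

\begin{proof}
Call the conclusions $\delta_1$ and $\delta_2$. When $r$ is true they have the truth values of $p$ and $q$, and when $r$ is false they have those of $q$ and $p$. So $P(p)+P(q)=P(\delta_1)+P(\delta_2)$ for every $P$. The more probable conclusion is thus at least as probable as the less probable premise, which gives validity. One valuation makes both premises true, and another makes both conclusions false. Finally, if just one premise is true, either conclusion can be made false by the choice of $r$.
\end{proof}

In the theory of voting games, this exchange is a trade between two coalitions \citep{tz92}. But multiple conclusions are not the only source of trouble. Consider
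\begin{equation}\label{eq:single}
\sq{p,\ q,\ \neg(p\lor q)}{p\land q}.
\end{equation}
Since $P(p\land q)=P(p)+P(q)+P(\neg(p\lor q))-1$, this argument is $[\frac12,1]$-preservation valid. Its premises are $[\frac12,1]$-satisfiable: divide the probability equally between $p\land q$ and $\neg p\land\neg q$. Its conclusion is no tautology, and follows from no single premise.

This contradicts ER's Fact 21, which asserts the conjecture for single conclusions. Their proof applies a theorem of Adams to a minimal set of premises entailing the conclusion, here $\{p,q\}$. The distribution so obtained need not give the remaining premises high probability. We return in Section~\ref{sec:remains} to what can be saved.

\subsection{Counts and profiles}
\label{sec:profiles}

Both examples turn on comparing the number of true premises with the number of true conclusions. This is all that ever matters, provided a sentence may be counted more than once.

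\begin{defn}
A \emph{type} is a triple $(m,n,k)$ of integers with $m,n\ge0$ and $k\ge-n$. A \emph{count} of this type for $\sq{\G}{\D}$ consists of lists $\gamma_1,\ldots,\gamma_m\in\G$ and $\delta_1,\ldots,\delta_n\in\D$, repetitions allowed, such that every valuation $v$ satisfies
\begin{equation}\label{eq:count}
\sum_{i=1}^m v(\gamma_i)-\sum_{j=1}^n v(\delta_j)\le k.
\end{equation}
The type, and any count of that type, is \emph{adequate} for $(\alpha,\beta)$ iff one of the following holds:
\begin{itemize}
\item $k<mx-ny$;
\item $k=mx-ny$, $m>0$, and $\alpha$ is open;
\item $k=mx-ny$, $n>0$, and $\beta$ is closed.
\end{itemize}
\end{defn}

\begin{defn}
The \emph{profile} of $\sq{\G}{\D}$ is the set of $(s,t)\in[0,1]^2$ such that some distribution gives every premise probability at least $s$ and every conclusion probability at most $t$. The \emph{region} of a type $(m,n,k)$ is $\{(s,t)\in[0,1]^2\mid ms-nt\le k\}$.
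\end{defn}

Write $R_{\alpha,\beta}=\alpha\times([0,1]\setminus\beta)$. An argument is $(\alpha,\beta)$-valid iff its profile misses $R_{\alpha,\beta}$. (From a counterexample $P$, take $s=\min P[\G]$ and $t=\max P[\D]$, with $\min\emptyset=1$ and $\max\emptyset=0$.) Likewise, a type is adequate iff its region misses $R_{\alpha,\beta}$. For the infimum of $ms-nt$ on $R_{\alpha,\beta}$ is $mx-ny$, and the last two clauses of adequacy list the cases in which it is not attained.

\begin{lemma}\label{lem:profile}
The profile of an argument is contained in the region of each of its counts, and is the intersection of the regions of finitely many of them. Conversely, every finite intersection of regions is the profile of some argument.\footnote{The empty intersection is $[0,1]^2$, the profile of $\sq{\emptyset}{\emptyset}$.}
\end{lemma}

\begin{proof}
By averaging, \eqref{eq:count} holds with any distribution in place of $v$. This gives the first claim.

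For the second, associate to each valuation the vector of its values in $\mathbb R^\G\times\mathbb R^\D$. Let $\Pi$ be the sum of the convex hull of these vectors and the cone $(-\infty,0]^\G\times[0,\infty)^\D$. A point $(s,t)\in[0,1]^2$ lies in the profile iff $(s,\ldots,s,t,\ldots,t)\in\Pi$. As a rational polyhedron, $\Pi$ is defined by finitely many inequalities
\[
\sum_{\gamma\in\G}a_\gamma z_\gamma-\sum_{\delta\in\D}b_\delta z'_\delta\le k
\]
with integer coefficients. Since $\Pi$ is nonempty and closed under adding members of the cone, all $a_\gamma$ and $b_\delta$ are nonnegative. Listing each $\gamma$ with multiplicity $a_\gamma$ and each $\delta$ with multiplicity $b_\delta$ turns such an inequality into a count, of type $(\sum a_\gamma,\sum b_\delta,k)$. The profile is the intersection of the regions of these counts.

For the converse, start with one type $(m,n,k)$, and let
\[
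W=\Bigl\{(a,b)\in\{0,1\}^m\times\{0,1\}^n\Bigm|\sum_i a_i-\sum_j b_j\le k\Bigr\}.
\]
This set is nonempty because $k\ge-n$. Let $A_i\subseteq W$ be defined by $a_i=1$, and $B_j\subseteq W$ by $b_j=1$. Let $C_{m,n,k}$ be the argument
\[
\sq{\widehat A_1,\ldots,\widehat A_m}{\widehat B_1,\ldots,\widehat B_n}.
\]
It has a count of type $(m,n,k)$. If $(s,t)$ is in the region of this type, the vector with $m$ coordinates $s$ followed by $n$ coordinates $1-t$ has sum at most $k+n$. By Fact~\ref{fact:round}, it is an average of $0$-$1$ vectors with at most $k+n$ ones. Complementing their last $n$ coordinates gives a probability measure on $W$ under which each $A_i$ has measure $s$ and each $B_j$ has measure $t$. So the profile of $C_{m,n,k}$ is exactly the region of $(m,n,k)$.

Given several types, write the corresponding arguments with disjoint sets of atoms, and pool their premises and their conclusions. Distributions for disjoint sets of atoms can be combined independently, so the profile of the pooled argument is the intersection of the profiles.
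\end{proof}

\begin{lemma}\label{lem:one}
If the profile of an argument is the intersection of the regions of finitely many types, then the argument is $(\alpha,\beta)$-valid iff one of those types is adequate for $(\alpha,\beta)$.
\end{lemma}

\begin{proof}
If one region misses $R_{\alpha,\beta}$, so does the intersection. Otherwise, choose a point $(s_i,t_i)\in R_{\alpha,\beta}$ in each region. Regions are closed under lowering $s$ and raising $t$, so $(\min_i s_i,\max_i t_i)$ belongs to all of them. It also belongs to $R_{\alpha,\beta}$.
\end{proof}

\begin{theorem}\label{thm:count}
For all upsets $\alpha$ and $\beta$, an argument is $(\alpha,\beta)$-valid iff it has a count adequate for $(\alpha,\beta)$.
\end{theorem}

\begin{proof}
Combine the first two claims of Lemma~\ref{lem:profile} with Lemma~\ref{lem:one}.
\end{proof}

For example, the argument of Fact~\ref{fact:swap} has a count of type $(2,2,0)$, and \eqref{eq:single} has one of type $(3,1,1)$. The argument $\sq{p,q}{p\land q}$ has a count of type $(2,1,1)$. This type is adequate for preservation only at $\{1\}$, but it is adequate for symmetric consequence at every upset contained in $(\frac23,1]$.

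\subsection{What remains of the conjecture}
\label{sec:remains}

Argument \eqref{eq:single} does not depend on anything peculiar to the threshold $\frac12$.

\begin{fact}\label{fact:everywhere}
For every intermediate $\alpha$, there is an $\alpha$-preservation valid argument $\sq{\G}{\delta}$ such that $\G$ is $\alpha$-satisfiable, $\delta$ is not a tautology, and no member of $\G$ classically entails $\delta$.
\end{fact}

\begin{proof}
Choose an integer $j$ such that $jx\ge1$ and the fractional part of $jx$ is less than $1-x$. If $x$ is rational, its denominator will do; otherwise these fractional parts are dense in $[0,1]$. Put $k=\lfloor jx\rfloor$, so that $1\le k<j$ and $(j+1)x<k+1$.

Consider $C_{j+1,1,k}$. Its type is adequate for $(\alpha,\alpha)$, since $k\le jx$ and both lists are nonempty. Its profile contains $(\frac{k+1}{j+1},1)$, so its premises are $\alpha$-satisfiable. Since $k\ge1$, the set $W$ used to define it contains, for each $i$, the point whose only nonzero coordinate is $a_i$. At this point the $i$th premise is true and the conclusion is false.
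\end{proof}

Thus ER's Fact 21 and Corollary 22 fail at every intermediate upset, and by duality so does their Corollary 23. Under stronger hypotheses, however, there is a simple criterion, and it does not mention the threshold.

\begin{corollary}\label{cor:balanced}
Suppose $\alpha$ is intermediate, $\G$ is classically consistent, and $\bigvee\D$ is not a tautology. Then $\sq{\G}{\D}$ is $\alpha$-preservation valid iff it has a count of type $(n,n,0)$ for some $n\ge1$. If $\G$ or $\D$ is a singleton, this holds iff some premise classically entails some conclusion.
\end{corollary}

\begin{proof}
The types $(n,n,0)$ with $n\ge1$ are adequate. Conversely, take an adequate count of type $(m,n,k)$, so that $k\le(m-n)x$. A valuation making all premises true gives $m-n\le k$, and one making all conclusions false gives $0\le k$. As $0<x<1$, these inequalities force $m=n$ and $k=0$. The type $(0,0,0)$ is not adequate, so $n\ge1$. Finally, if either list in a count of type $(n,n,0)$ is constant, \eqref{eq:count} shows that $\gamma_1$ entails $\delta_1$; and any such entailment is a count of type $(1,1,0)$.
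\end{proof}

\section{Comparing the consequence relations}
\label{sec:compare}

\subsection{Where an argument is preservation valid}

Upsets are linearly ordered by inclusion. For a rational upset $\rho$, call the set of upsets $\{\alpha\mid\alpha\supseteq\rho\}$ a \emph{wide segment}, and $\{\alpha\mid\alpha\subseteq\rho\}$ a \emph{narrow segment}. We also count the empty set as a segment of both kinds.

\begin{theorem}\label{thm:pattern}
Let $\mathcal A$ be a set of upsets. There is an argument that is preservation valid at exactly the members of $\mathcal A$ iff $\mathcal A$ is the union of a wide segment and a narrow segment.
\end{theorem}

\begin{proof}
Let $\mathcal A(m,n,k)$ be the set of $\alpha$ such that $(m,n,k)$ is adequate for $(\alpha,\alpha)$. By Lemmas~\ref{lem:profile} and~\ref{lem:one}, the sets we want are exactly the finite unions of sets $\mathcal A(m,n,k)$. Segments of the same kind are nested, so it suffices to show that the sets $\mathcal A(m,n,k)$ are exactly the segments.

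If $m=n$, adequacy does not depend on $\alpha$. Then $\mathcal A(m,n,k)$ is empty or contains every upset, and either way it is a segment. If $m\ne n$, put $z=k/(m-n)$.
\begin{itemize}
\item When $m>n$, we have $\alpha\in\mathcal A(m,n,k)$ iff either $x>z$, or else $x=z$ and ($\alpha$ is open or $n>0$). This defines a narrow segment.
\item When $m<n$, we have $\alpha\in\mathcal A(m,n,k)$ iff either $x<z$, or else $x=z$ and ($\alpha$ is closed or $m>0$). This defines a wide segment.
\end{itemize}
The empty segment comes from $(0,0,0)$. If $\rho$ has threshold $a/b$, its two segments come from the following types:
\[
\begin{array}{c|cc}
 & \rho\text{ closed} & \rho\text{ open}\\ \hline
\{\alpha\mid\alpha\subseteq\rho\} & (b+1,1,a) & (b,0,a)\\
\{\alpha\mid\alpha\supseteq\rho\} & (0,b,-a) & (1,b+1,-a)
\end{array}
\]
So every segment occurs.
\end{proof}

ER's Theorems 31 and 32 follow. No segment separates $[x,1]$ from $(x,1]$ when $x$ is irrational, so these upsets give the same relation. For any other pair $\alpha\supsetneq\alpha'$, there is a rational $z\in\alpha\setminus\alpha'$. The wide segment of $[z,1]$ and the narrow segment of $(z,1]$ then witness incomparability.

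Theorem~\ref{thm:pattern} also shows where this independence ends. If $\alpha\supseteq\alpha'\supseteq\alpha''$, every argument valid at $\alpha'$ is valid at $\alpha$ or at $\alpha''$. ER give an argument that passes from valid to invalid and back to valid as the upset narrows. We now see that no further alternation is possible, and that the two changes can be placed at any rational upsets.

ER's Facts 25 and 26, which extend a result of \citet{paris}, were also derived from their Fact 21. They are true nonetheless.

\begin{fact}
If $\sq{\G}{\phi}$ is preservation valid at an upset, it is so at every narrower upset. If $\sq{\phi}{\D}$ is preservation valid at an upset, it is so at every wider upset.
\end{fact}

\begin{proof}
Take an adequate count for $\sq{\G}{\phi}$, of type $(m,n,k)$. If $m\ge n$, the preceding proof shows that it remains adequate at narrower upsets. If $m<n$, then $k\le(m-n)x\le0$, and every valuation making $\phi$ false satisfies $\sum_i v(\gamma_i)\le k$. When $k<0$, this makes $\phi$ a tautology. When $k=0$, the upset is $(0,1]$, so adequacy requires $m>0$, and $\gamma_1$ entails $\phi$. In both cases the argument is valid at every upset. The second claim follows by duality.
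\end{proof}

\subsection{Containment relations}

With two upsets, the difference between open and closed can matter even at irrational thresholds. For any $0<x<1$, the argument $\sq{p}{p}$ is $([x,1],(x,1])$-invalid, while it is valid for the other three pairs with these thresholds. The next theorem locates all such effects. It covers, in particular, all comparisons among preservation and symmetric relations.

\begin{theorem}\label{thm:contain}
For upsets $\alpha,\beta,\alpha',\beta'$, we have ${\models_{\alpha,\beta}}\subseteq{\models_{\alpha',\beta'}}$ iff both of the following hold:
\begin{enumerate}
\item[(i)] $\alpha'\cap\Q\subseteq\alpha$ and $\beta\cap\Q\subseteq\beta'$;
\item[(ii)] if $\alpha'=[x,1]$, $\beta'=(y,1]$, and $mx-ny$ is an integer for some positive integers $m,n$, then $\alpha=\alpha'$ and $\beta=\beta'$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:count}, and by Lemma~\ref{lem:one} applied to the arguments $C_{m,n,k}$, the containment holds iff every type adequate for $(\alpha,\beta)$ is adequate for $(\alpha',\beta')$.

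A type with $m=n=0$ is never adequate. One with $n=0<m$ is adequate iff $k/m\in[0,1]\setminus\alpha$. One with $m=0<n$ is adequate iff $-k/n\in\beta$. So adequacy transfers for all these types iff (i) holds.

Assume (i). The thresholds $x',y'$ of $\alpha',\beta'$ then satisfy $x'\ge x$ and $y'\le y$. If a type with $m,n>0$ is adequate for $(\alpha,\beta)$ but not for $(\alpha',\beta')$, then
\[
k\le mx-ny\le mx'-ny'\le k.
\]
Hence $x'=x$, $y'=y$ and $k=mx-ny$. Moreover $\alpha'$ is closed and $\beta'$ is open, while $\alpha$ is open or $\beta$ is closed. So (ii) fails. Conversely, if $m,n$ witness the failure of (ii), the type $(m,n,mx-ny)$ is adequate for $(\alpha,\beta)$ and not for $(\alpha',\beta')$.
\end{proof}

\section{Sequent rules and panels}
\label{sec:panels}

Theorem~\ref{thm:count} supplies a complete calculus: take the arguments formed by adequate counts as axioms, and close under weakening. These axioms are arbitrarily large. In this section we prepare to show that, at intermediate upsets, this cannot be avoided.

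\subsection{Definitions}
\label{sec:rules}

We use two disjoint stocks of \emph{context variables}, left and right.

\begin{defn}\label{defn:rule}
A \emph{rule} is a figure
\[
\frac{\sq{\mathsf X_1,\G_1}{\D_1,\mathsf Y_1}\qquad\cdots\qquad
\sq{\mathsf X_h,\G_h}{\D_h,\mathsf Y_h}}
{\sq{\mathsf X_0,\G_0}{\D_0,\mathsf Y_0}}
\qquad(h\ge0),
\]
where the $\G_i,\D_i$ are finite sets of sentences, the $\mathsf X_i$ are finite lists of left variables, and the $\mathsf Y_i$ are finite lists of right variables. Any of these may be empty. The sentences in the $\G_i,\D_i$ are \emph{displayed}, and their number is the rule's \emph{width}. An \emph{instance} results from uniformly replacing the variables by arbitrary finite sets of sentences.

A rule is \emph{admissible} for a consequence relation iff every instance whose upper arguments are valid has a valid lower argument. A \emph{bounded calculus} is a set of rules whose widths have a finite upper bound.
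\end{defn}

Weakening has width $0$ and cut has width $1$. A finite list of the usual rule schemata gives a bounded calculus, once we substitute sentences for the schematic sentence letters in all ways. Contexts may be shared, split or absent. Since a calculus is any set of rules, arbitrary side conditions on the displayed sentences are permitted, including undecidable ones. If a calculus derives exactly the valid arguments, all its rules are admissible.

For the rest of this section, $\alpha$ and $\beta$ are intermediate, and validity means $(\alpha,\beta)$-validity. To prove underivability we use groups of distributions that almost agree.\footnote{Testing definability by conditions of bounded size against near-unanimous majorities is a familiar idea in universal algebra; see \citet{bp}.}

\begin{defn}
A \emph{panel} of size $L\ge3$ is a list of distributions $P_1,\ldots,P_L$ such that, for every sentence $\phi$:
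\begin{itemize}
\item no $P_i(\phi)$ equals $x$ or $y$; and
\item some connected component of $[0,1]\setminus\{x,y\}$ contains $P_i(\phi)$ for all but at most one $i$.
\end{itemize}
The exceptional member, if there is one, \emph{dissents} on $\phi$. The panel \emph{accepts} $\phi$ iff that component lies above $x$, and \emph{rejects} $\phi$ iff it lies below $y$. It \emph{refutes} an argument iff it accepts all the premises and rejects all the conclusions.
\end{defn}

We use the same terms for probability measures $\mu_1,\ldots,\mu_L$ on a finite set, with subsets in place of sentences. Such a panel gives a panel of distributions $\widehat\mu_1,\ldots,\widehat\mu_L$, which treats $\phi$ as the original treats $\dn{\phi}$.

A panel can refute a valid argument, since different members may dissent on different sentences. But on any fewer than $L$ sentences, some member never dissents.

\subsection{Panels and admissible rules}

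An admissible rule need not preserve the property of holding in a given model. To get around this, we show that a context on either side of an argument can confine its counterexamples to a small neighbourhood of any chosen distribution.

\begin{lemma}\label{lem:pin}
Let $P$ be a distribution, $\Sigma$ a finite set of sentences, and $\varepsilon>0$. There are finite sets of sentences $X,Y$ such that:
\begin{enumerate}
\item[(a)] some distribution $P'$ has $P'[X]\subseteq\alpha$ and $P'[Y]\cap\beta=\emptyset$;
\item[(b)] every distribution $Q$ with $Q[X]\subseteq\alpha$ or with $Q[Y]\cap\beta=\emptyset$ has $|Q(\phi)-P(\phi)|<\varepsilon$ for all $\phi\in\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_1,\ldots,\sigma_h$ be the state descriptions for the atoms of $\Sigma$. For large $M$, choose positive integers $M_1,\ldots,M_h$ with sum $M$, in such a way that $M_j/M\to P(\sigma_j)$ as $M\to\infty$. Using new atoms, divide $\sigma_j$ into $M_j$ consistent and mutually exclusive sentences, which we call cells. Each $\phi\in\Sigma$ is equivalent to the disjunction of a set $S_\phi$ of cells, and $|S_\phi|/M\to P(\phi)$.

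Put $a=\lfloor Mx\rfloor+1$ and $b=\lceil My\rceil-1$. For large $M$ both lie strictly between $0$ and $M$. Let $X$ contain a disjunction of each set of $a$ cells, and $Y$ a disjunction of each set of $b$ cells. A distribution giving every cell probability $1/M$ witnesses (a).

Suppose $Q[X]\subseteq\alpha$. Let $f\in\mathbb R^M$ list the amounts by which the $Q$-probabilities of the cells exceed $1/M$, so that its coordinates sum to $0$. For every $0$-$1$ vector $z$ with $a$ ones,
\[
\langle f,z\rangle\ge x-\frac aM\ge-\frac1M.
\]
By Fact~\ref{fact:round}, the same holds for every $z\in[0,1]^M$ with sum $a$. For a set $S$ of cells, apply this to the two vectors
\[
z=\frac aM\one\ \pm\ \frac{\min(a,M-a)}{M}\Bigl(\one_S-\frac{|S|}{M}\one\Bigr).
\]
We obtain $|\langle f,\one_S\rangle|\le1/\min(a,M-a)$. In particular, $Q(\phi)$ is within this distance of $|S_\phi|/M$.

If instead $Q[Y]\cap\beta=\emptyset$, then $\langle f,z\rangle\le y-b/M\le1/M$ for every $0$-$1$ vector with $b$ ones, and the same reasoning gives the bound $1/\min(b,M-b)$. Both bounds tend to $0$, so (b) holds for large $M$.
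\end{proof}

\begin{lemma}\label{lem:panel}
Fix a panel of size $L$. The set of valid arguments that it does not refute is closed under every admissible rule of width less than $L$.
\end{lemma}

\begin{proof}
Take an instance of such a rule whose upper arguments are valid and unrefuted. Its lower argument is valid. Suppose the panel refutes it. We will find another instance that violates admissibility.

Let $\Sigma$ be the set of displayed sentences. Some member $P$ of the panel dissents on none of them. Choose $\varepsilon>0$ smaller than every distance between a member of $P[\Sigma]$ and a member of $\{x,y\}$, and take $X,Y,P'$ from Lemma~\ref{lem:pin}. For the new instance, replace the left variables occurring in the lower argument by $X$, and the right variables occurring there by $Y$. Replace all other left variables by $\{\bot\}$ and all other right variables by $\{\top\}$.

Since the old lower argument was refuted, $P$ puts $\G_0$ above $x$ and $\D_0$ below $y$. By Lemma~\ref{lem:pin}(b), so does $P'$. Hence $P'$ is a counterexample to the new lower argument.

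Now consider an upper argument. If it has no variables, it is unchanged, and so still valid. If it has a variable absent from the lower argument, it now has $\bot$ as a premise or $\top$ as a conclusion, and so is valid.

In the remaining case it has at least one variable, and all its variables occur in the lower argument. In the old instance, then, its left contexts consisted of accepted sentences and its right contexts of rejected ones. Since it was unrefuted, it has a displayed premise $\phi$ with $P(\phi)<x$, or a displayed conclusion $\phi$ with $P(\phi)>y$. In the new instance it includes $X$ among its premises or $Y$ among its conclusions. So any counterexample $Q$ to it has $|Q(\phi)-P(\phi)|<\varepsilon$. But then $Q(\phi)<x$ in the first case and $Q(\phi)>y$ in the second, and $Q$ is no counterexample.

Thus all the new upper arguments are valid, and the new lower argument is not.
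\end{proof}

\subsection{A space on which to build panels}
\label{sec:slice}

Let $2\le l\le L-2$. Write $U$ for the set of $l$-element subsets of $\{1,\ldots,L\}$, and put $Z_i=\{u\in U\mid i\in u\}$. Call a subset of $U$ \emph{special} iff it is $\emptyset$, $U$, some $Z_i$, or some $U\setminus Z_i$.

\begin{lemma}\label{lem:slice}
There is a signed measure $e$ on $U$ such that $e(S)=0$ iff $S$ is special.
\end{lemma}

\begin{proof}
We first check that $S$ is special whenever $\one_S=c_0+\sum_{i=1}^L c_i\one_{Z_i}$ for real numbers $c_i$.\footnote{This step is known: it is the classification of Boolean degree one functions on the Johnson scheme. See \citet{fi}.} Since $\sum_i\one_{Z_i}$ is constant, we may assume that the least of $c_1,\ldots,c_L$ is $0$. Exchanging an element $i$ of $u$ for a nonelement $j$ changes $\one_S(u)$ by $c_j-c_i$, so each of $c_1,\ldots,c_L$ is $0$ or $1$. If two were $0$ and two were $1$, a double exchange, available because $2\le l\le L-2$, would change $\one_S$ by $2$. So at most one of them is $1$, or exactly one is $0$. Thus $\one_S$ is constant or differs from some $\pm\one_{Z_i}$ by a constant, and $S$ is special.

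Let $E$ be the vector space of signed measures that vanish on all special sets. By what we have just shown, for each nonspecial $S$ the condition $e(S)=0$ defines a proper subspace of $E$. Finitely many proper subspaces cannot cover a real vector space.
\end{proof}

Fix such an $e$, scaled so that $|e(\{u\})|\le1/(2|U|)$ for all $u$. Let $g$ be the least value of $|e(S)|$ on nonspecial sets, so that $0<g\le\frac12$. Finally, let $d_i$ be the uniform probability measure on $U\setminus Z_i$ minus the uniform probability measure on $Z_i$. Then $|d_i(S)|\le1$ for all $S$, and
\begin{equation}\label{eq:d}
d_i(U)=0,\qquad d_i(Z_i)=-1,\qquad
d_i(Z_j)=\frac{l}{L-1}-\frac{l-1}{L-1}=\frac1{L-1}\quad(j\ne i).
\end{equation}
Adding a multiple of $e$ to a measure lets us move the nonspecial sets away from the thresholds. Adding a small positive multiple of $d_i$ then raises every $Z_j$ except $Z_i$. If the $i$th member of a panel is obtained in this way, the majority raises all the $Z_j$ at once, which no single change of measure with the same total mass could do.

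\section{Limits on axiomatization}
\label{sec:limits}

\subsection{Many premises together with many conclusions}

ER's conjecture would have reduced preservation validity to arguments with at most one premise or at most one conclusion. We can now say exactly when a reduction of this kind exists.

\begin{lemma}\label{lem:irreducible}
For every $n\ge2$ there is an argument $E_n$, with $n$ premises and $n$ conclusions, that is preservation valid at every upset and has the following property. If the threshold of $\alpha$ is not $0$, $\frac12$ or $1$, then $E_n$ cannot be derived from the $\alpha$-preservation valid arguments with fewer than $n$ premises or fewer than $n$ conclusions, by rules of width less than $2n$ that are admissible for $\alpha$-preservation.
\end{lemma}

\begin{proof}
Use the space $U$ with $L=2n$ and $l=n$. For $1\le j\le n$, put $G_j=Z_j$ and $D_j=U\setminus Z_{n+j}$. Let $E_n$ be
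\[
\sq{\widehat G_1,\ldots,\widehat G_n}{\widehat D_1,\ldots,\widehat D_n}.
\]
Each $u\in U$ has $n$ elements, and so belongs to as many $G_j$ as $D_j$. Hence $E_n$ has a count of type $(n,n,0)$, and is preservation valid at every upset.

Now let $x\notin\{0,\frac12,1\}$, and put $c=\min(x,1-x)$. Spread mass $2c$ uniformly over $U$. Add mass $x-c$ at the point $\{1,\ldots,n\}$, and mass $1-x-c$ at the point $\{n+1,\ldots,2n\}$. This gives a strictly positive probability measure under which every $G_j$ and $D_j$ has measure $x$. The other special sets have measure $0$, $1$ or $1-x$, none of which is $x$. After adding a sufficiently small nonzero multiple of $e$, we therefore have a strictly positive probability measure $\mu$ for which the $G_j$ and $D_j$ are the only sets of measure $x$.

Choose $\eta>0$ smaller than every point mass of $\mu$ and every nonzero value of $|\mu(S)-x|$. Put $\mu_i=\mu+\eta d_i$ for $1\le i\le2n$. By \eqref{eq:d}, these measures form a panel for $(\alpha,\alpha)$ which accepts every $G_j$ and rejects every $D_j$. So it refutes $E_n$. Moreover, $\mu_j$ dissents only on $G_j$, and $\mu_{n+j}$ only on $D_j$.

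Suppose this panel refutes an argument with fewer than $n$ premises. Then for some $j$, no premise $\gamma$ has $\dn{\gamma}=G_j$. No conclusion $\delta$ has $\dn{\delta}=G_j$ either, since $G_j$ is not rejected. So $\widehat\mu_j$ dissents on no sentence of the argument, and is a counterexample to it. In the same way, a refuted argument with fewer than $n$ conclusions has some $\widehat\mu_{n+j}$ as a counterexample. Thus the panel refutes none of the valid arguments from which we are allowed to start, and Lemma~\ref{lem:panel} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
For $\alpha$-preservation consequence, the following are equivalent:
\begin{enumerate}
\item[(i)] the threshold of $\alpha$ is $0$, $\frac12$ or $1$;
\item[(ii)] every valid argument is derivable by weakening and cut from valid arguments with at most one premise or at most one conclusion;
\item[(iii)] for some $N$, every valid argument is derivable by admissible rules of width at most $N$ from valid arguments with at most $N$ premises or at most $N$ conclusions.
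\end{enumerate}
\end{theorem}

\begin{proof}
Weakening and cut are admissible for preservation consequence, so (ii) implies (iii). By Lemma~\ref{lem:irreducible}, (iii) implies (i). It remains to prove (ii) for four upsets, and by duality it is enough to treat $\{1\}$ and $[\frac12,1]$.

If $\sq{\G}{\D}$ is $\{1\}$-preservation valid and $\D$ is nonempty, then $\G$ classically entails some $\delta\in\D$. Otherwise we could choose, for each $\delta$, a valuation making $\G$ true and $\delta$ false, and the average of these would be a counterexample.\footnote{For the supervaluational form of this observation, see \citet{kk}.} So weakening suffices.

Suppose $\sq{\G}{\D}$ is $[\frac12,1]$-preservation valid. Take an adequate count, of type $(m,n,k)$, so that $k\le(m-n)/2$. If $n=0$, then $\sq{\G}{\emptyset}$ is valid and we weaken. If $n>0$, then $\sq{\G,\neg\D}{\delta_1}$ is valid. For a counterexample would have every $P(\gamma_i)\ge\frac12$, every $P(\delta_j)\le\frac12$, and $P(\delta_1)<\frac12$, giving
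\[
\sum_iP(\gamma_i)-\sum_jP(\delta_j)>\frac{m-n}2\ge k,
\]
contrary to \eqref{eq:count}. Each argument $\sq{\emptyset}{\delta,\neg\delta}$ is also valid. Weakening, and cutting on the members of $\neg\D$, yields $\sq{\G}{\D}$.
\end{proof}

\subsection{No bounded calculus at intermediate upsets}

Theorem~\ref{thm:three} excludes a bounded calculus for most preservation relations. It leaves out the threshold $\frac12$, and says nothing about symmetric consequence or about \setfmla\ fragments. To cover these, we will build panels that accept an unsatisfiable set of sentences.

Breaking ties is no longer enough, since sets that all have measure exactly $x$ are $[x,1]$-satisfiable. The panel must accept some sets whose measure falls short of $x$. The next lemma says how large a shortfall we can make up.

\begin{lemma}\label{lem:boost}
Let $\alpha,\beta$ be intermediate and let $U$ be as in Section~\ref{sec:slice}. There is a constant $c>0$, depending only on $L$ and $l$, with the following property. Let $V$ be a finite set disjoint from $U$, and let $\mu$ be a probability measure on $U\cup V$ that is uniform on $U$, with $\tau=\mu(U)>0$. Let $J\ge1$ be an upper bound on the number of distinct values $\mu(T)$, for $T\subseteq V$, at distance at most $2\tau$ from $\{x,y\}$. Then some panel of size $L$ on $U\cup V$ accepts:
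\begin{enumerate}
\item[(a)] every set $Z_i\cup T$, with $T\subseteq V$, whose $\mu$-measure exceeds $x-c\tau/J$;
\item[(b)] every set $T$ or $U\cup T$, with $T\subseteq V$, whose $\mu$-measure exceeds $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $e$ and the $d_i$ by zero on $V$. Put
\[
\eta=\frac{g}{2^{|U|+3}J},\qquad c=\frac{g}{2^{|U|+3}(L-1)},\qquad
\mu_i=\mu+\tau(\theta e+\eta d_i),
\]
where $\theta\in[0,1]$ is still to be chosen. Since $\eta\le1/(2|U|)$, each $\mu_i$ is a probability measure.

Call $\theta$ bad iff
\[
|\mu(S)+\mu(T)+\tau\theta e(S)-z|\le\tau\eta
\]
for some nonspecial $S\subseteq U$, some $T\subseteq V$, and some $z\in\{x,y\}$. This inequality implies $|\mu(T)-z|\le2\tau$. For fixed $S$, $\mu(T)$ and $z$, it confines $\theta$ to an interval of length at most $2\eta/g$. So the bad values are covered by intervals of total length at most $2^{|U|}\cdot J\cdot2\cdot2\eta/g=\frac12$. Fix a $\theta$ that is not bad.

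Consider a set $S\cup T$, with $S\subseteq U$ and $T\subseteq V$.
\begin{itemize}
\item If $S$ is nonspecial, all the $\mu_i(S\cup T)$ lie in the same component of $[0,1]\setminus\{x,y\}$, by the choice of $\theta$ and because $|d_i(S)|\le1$.
\item If $S$ is $\emptyset$ or $U$, they all equal $\mu(S\cup T)$.
\item If $S=Z_j$, then by \eqref{eq:d} those with $i\ne j$ all equal $\mu(S\cup T)+c\tau/J$. If $S=U\setminus Z_j$, those with $i\ne j$ all equal $\mu(S\cup T)-c\tau/J$.
\end{itemize}
It remains to remove any values equal to $x$ or $y$. Fix a probability measure $\pi$ concentrated on one point, and replace every $\mu_i$ by $(1-\zeta)\mu_i+\zeta\pi$. This preserves the agreements between members just listed. For sufficiently small $\zeta>0$ it also preserves all strict inequalities with $x$ and $y$. And since $\pi$ takes only the values $0$ and $1$, it moves every value equal to $x$ or $y$ off $\{x,y\}$. The result is a panel satisfying (a) and (b).
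\end{proof}

To apply the lemma, we need an unsatisfiable family whose shortfall is much smaller than $\tau/J$. For irrational thresholds, continued fractions supply one. For rational thresholds we use the following published result.

\begin{theorem}[\citealp{av}]\label{thm:av}
The largest absolute value of an entry of $A^{-1}$, as $A$ ranges over invertible $n\times n$ matrices with entries in $\{0,1\}$, is $n^{(1/2+o(1))n}$.
\end{theorem}

\begin{theorem}\label{thm:nocalculus}
Let $\alpha$ and $\beta$ be intermediate upsets. For every $N$ there is a finite $\alpha$-unsatisfiable set $\G$ such that neither $\sq{\G}{\emptyset}$ nor $\sq{\G}{\bot}$ is derivable by rules of width at most $N$ that are admissible for $\models_{\alpha,\beta}$. In particular, no bounded calculus derives exactly the $(\alpha,\beta)$-valid arguments.
\end{theorem}

\begin{proof}
We will find a panel of size $L>N$ on a finite set, and a family $\mathcal F$ of accepted sets, such that no probability measure gives every member of $\mathcal F$ measure at least $x$. Then $\G=\{\widehat F\mid F\in\mathcal F\}$ is $\alpha$-unsatisfiable, and the panel refutes both arguments. Lemma~\ref{lem:panel}, which applies also to rules with no upper arguments, shows that neither is derivable.

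\medskip\noindent\emph{Case 1: $x$ is irrational.}
Fix $L=2l>N$, with $l\ge2$. The continued fraction of $x$ gives fractions $a/b$, with $b$ arbitrarily large, such that
\[
0<x-\frac ab<\frac1{b^2}.
\]
Take $b$ large enough that $2\le a\le b-2$ and that $a/b$ lies strictly on the same side of $\frac12$ as $x$. Let $V$ have $b-2$ points, each of mass
\[
\omega=\begin{cases}
\dfrac1b+\dfrac1{ab^2}&\text{if }x<\frac12,\\[2ex]
\dfrac1b-\dfrac1{(b-a)b^2}&\text{if }x>\frac12.
\end{cases}
\]
Spread the remaining mass $\tau=1-(b-2)\omega$ uniformly over $U$. As $b\to\infty$, we have $\omega=1/b+O(b^{-3})$ and $\tau=2/b+O(b^{-2})$. The measures of subsets of $V$ are multiples of $\omega$, and $0<4\tau<9\omega$ for large $b$. So Lemma~\ref{lem:boost} applies with $J=20$.

The family $\mathcal F$ has members of two kinds. The first kind are the sets $Z_i\cup T$ with $T\subseteq V$ and $|T|=a-1$. The second kind are the sets $T\subseteq V$ with $|T|=a$ if $x<\frac12$, and the sets $U\cup T$ with $T\subseteq V$ and $|T|=a-2$ if $x>\frac12$. A set of the first kind has measure
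\begin{equation}\label{eq:first}
\frac\tau2+(a-1)\omega=\frac12+\Bigl(a-\frac b2\Bigr)\omega.
\end{equation}
This is $x+O(b^{-2})$, and so exceeds $x-c\tau/J$ for large $b$. A set of the second kind has measure $a\omega$ or $1-(b-a)\omega$, respectively. In both cases this is $a/b+1/b^2>x$. So the panel of Lemma~\ref{lem:boost} accepts all of $\mathcal F$.

Suppose a probability measure gave every member of $\mathcal F$ measure at least $x$. The family is invariant under permutations of $V$ and of $\{1,\ldots,L\}$. Averaging over these, we may assume that the measure is uniform on $U$ and gives every point of $V$ the same mass $\omega'$. Since $x>a/b$, the sets of the second kind force $\omega'>1/b$ if $x<\frac12$, and $\omega'<1/b$ if $x>\frac12$. In either case, \eqref{eq:first} with $\omega'$ in place of $\omega$ shows that the sets of the first kind have measure less than $a/b$. This is a contradiction.

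\medskip\noindent\emph{Case 2: $x=a/b$, for integers $0<a<b$.}
Fix $L=bh>N$ and $l=ah$, with $h\ge2$. Then $2\le l\le L-2$, and each $Z_i$ contains the proportion $x$ of $U$.

For large $n$, take a matrix $A$ attaining the maximum in Theorem~\ref{thm:av}, and let $z$ be a column of $A^{-1}$ containing an entry of largest absolute value. Change the signs of the negative coordinates of $z$ and of the corresponding columns of $A$. Now $A$ is invertible with entries in $\{-1,0,1\}$, the vector $z$ is nonnegative, $Az$ is a standard basis vector, and
\[
s=\sum_{j=1}^n z_j\ge n^{(1/2+o(1))n}.
\]
Let $V$ consist of disjoint blocks $V_1,\ldots,V_n$ of $b$ points each. Spread mass $\tau=(1-x)/2$ uniformly over $U$, and give each point of $V_j$ mass $(1-\tau)z_j/(bs)$. Lemma~\ref{lem:boost} applies with $J=2^{bn}$.

Let $\mathcal F$ consist of $V$ and all the sets $Z_i\cup T$, with $T\subseteq V$, for which there is a row $(r_1,\ldots,r_n)$ of $A$ or of $-A$ such that
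\[
|T\cap V_j|=a+r_j\qquad(1\le j\le n).
\]
Every row gives rise to such sets, since $0\le a+r_j\le b$. Each has measure
\[
x+\frac{(1-\tau)\langle r,z\rangle}{bs}\ \ge\ x-\frac1s.
\]
The numbers $b$, $c$ and $\tau$ do not depend on $n$, so $1/s<c\tau2^{-bn}$ for large $n$. Also $V$ has measure $(1+x)/2>x$. So the panel of Lemma~\ref{lem:boost} accepts all of $\mathcal F$.

Suppose a probability measure gave every member of $\mathcal F$ measure at least $x$. Averaging over permutations of $\{1,\ldots,L\}$ and of each block, we may assume that it is uniform on $U$ and gives every point of $V_j$ the same mass $\omega_j$. The sets arising from a row $r$ then have measure $x+\langle r,\omega\rangle$. Using the rows of both $A$ and $-A$, we get $A\omega=0$, and hence $\omega=0$. But then $V$ has measure $0<x$, a contradiction.
\end{proof}

Since $\sq{\G}{\bot}$ has a single conclusion, the theorem also excludes a bounded calculus for the \setfmla\ fragments at intermediate upsets, including those axiomatized by \citet{paris}. For ER's two families of relations, we get a complete answer.

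\begin{corollary}\label{cor:dichotomy}
There is a bounded calculus deriving exactly the $\alpha$-preservation valid arguments iff $\alpha$ is extreme. The same holds for $\alpha$-symmetric validity.
\end{corollary}

\begin{proof}
If $\alpha$ is intermediate, so is $\alpha^\star$, and Theorem~\ref{thm:nocalculus} applies to both relations.

For $\{1\}$-preservation, take weakening, cut, and all valid arguments with at most three sentences. These derive $\sq{\G}{\bigwedge\G}$. As in the proof of Theorem~\ref{thm:three}, if $\sq{\G}{\D}$ is valid then $\bigwedge\G$ is inconsistent or entails a member of $\D$, so cut and weakening give $\sq{\G}{\D}$. The case of $(0,1]$-preservation is dual.

By ER's Fact 40, $\{1\}$-symmetric consequence is classical, and so has Gentzen's calculus. By their Fact 41, an argument is $(0,1]$-symmetric valid iff it has a contradictory premise or a tautologous conclusion. So weakening and the valid arguments with one sentence suffice there.
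\end{proof}

\section{Conclusion}
\label{sec:conclusion}

An argument is valid for a pair of probability thresholds just when a suitable comparison holds between its numbers of true premises and true conclusions. This criterion gives a simple picture of how validity depends on the threshold. As the upset narrows, an argument can lose preservation validity at most once and then gain it at most once. Both changes occur at rational thresholds, and there are no other constraints.

Each individual relation is more complicated than ER's conjecture suggested. Except at thresholds $0$, $\frac12$ and $1$, there are preservation-valid arguments in which arbitrarily many premises and conclusions work together, and which cannot be assembled by weakening and cut from arguments smaller on either side. And only at $0$ and $1$ can preservation or symmetric consequence be given by a bounded calculus. The contexts constructed in Lemma~\ref{lem:pin} share atoms with the displayed sentences, so our method does not apply to rules requiring an atom to be absent from the context. We leave open whether finitely many rules of that kind suffice at intermediate rational thresholds.

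\begin{thebibliography}{99}

\bibitem[Adams(1998)]{adams}
Adams, E.~W. (1998). \emph{A Primer of Probability Logic}. CSLI Publications.

\bibitem[Alon and Vu(1997)]{av}
Alon, N. and Vu, V.~H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160.

\bibitem[Baker and Pixley(1975)]{bp}
Baker, K.~A. and Pixley, A.~F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143:165--174.

\bibitem[\'Egr\'e and Ripley(2024)]{er}
\'Egr\'e, P. and Ripley, E. (2024). Probabilistic consequence relations. arXiv:2411.18849.

\bibitem[van Eijck and Renne(2014)]{ver}
van Eijck, J. and Renne, B. (2014). Belief as willingness to bet. arXiv:1412.5090.

\bibitem[Filmus and Ihringer(2019)]{fi}
Filmus, Y. and Ihringer, F. (2019). Boolean degree 1 functions on some classical association schemes. \emph{Journal of Combinatorial Theory, Series A}, 162:241--270.

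\bibitem[Gvozdeva and Slinko(2011)]{gs}
Gvozdeva, T. and Slinko, A. (2011). Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences}, 61:20--30. arXiv:0912.5364.

\bibitem[Knight(2002)]{knight}
Knight, K. (2002). Measuring inconsistency. \emph{Journal of Philosophical Logic}, 31:77--98.

\bibitem[Kraft et~al.(1959)]{kps}
Kraft, C.~H., Pratt, J.~W., and Seidenberg, A. (1959). Intuitive probability on finite sets. \emph{Annals of Mathematical Statistics}, 30:408--419.

\bibitem[Kremer and Kremer(2003)]{kk}
Kremer, P. and Kremer, M. (2003). Some supervaluation-based consequence relations. \emph{Journal of Philosophical Logic}, 32:225--244.

\bibitem[Madow(1949)]{madow}
Madow, W.~G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20:333--354.

\bibitem[Paris(2004)]{paris}
Paris, J.~B. (2004). Deriving information from inconsistent knowledge bases: A completeness theorem for ${}^{\eta}{\triangleright}_{\eta}$. \emph{Logic Journal of the IGPL}, 12:345--353.

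\bibitem[Paris et~al.(2009)]{ppr}
Paris, J.~B., Picado-Mui\~no, D., and Rosefield, M. (2009). Inconsistency as qualified truth: A probability logic approach. \emph{International Journal of Approximate Reasoning}, 50:1151--1163.

\bibitem[Rothschild(2023)]{rothschild}
Rothschild, D. (2023). Lockean beliefs, Dutch books, and scoring systems. \emph{Erkenntnis}, 88:1979--1995.

\bibitem[Scott(1964)]{scott}
Scott, D. (1964). Measurement structures and linear inequalities. \emph{Journal of Mathematical Psychology}, 1:233--247.

\bibitem[Taylor and Zwicker(1992)]{tz92}
Taylor, A. and Zwicker, W. (1992). A characterization of weighted voting. \emph{Proceedings of the American Mathematical Society}, 115:1089--1094.

\bibitem[Taylor and Zwicker(1995)]{tz95}
Taylor, A. and Zwicker, W. (1995). Simple games and magic squares. \emph{Journal of Combinatorial Theory, Series A}, 71:67--88.

\end{thebibliography}
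\end{document}
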